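# Exact Minimax Regret and a Golden-Ratio Threshold for Offline-to-Online Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of linear bandits with offline data on the unit Euclidean ball, including the leading constant, for every fixed offline design. It is given by a variational formula in the eigenvalues of the offline design matrix, up to a factor $1\pm\varepsilon$ and a dimension-free additive term $C_\varepsilon\sqrt T$. The formula has a phase transition that rates cannot detect. Suppose that $T_{\rm off}\ge d^2$ offline samples cover all directions equally and that $d\to\infty$. Then ignoring every online reward is asymptotically minimax if and only if $T\le(\varphi+o(1))T_{\rm off}$, where $\varphi$ is the golden ratio. In that range the minimax regret is $(\varphi^{-5/2}+o(1))\,dT/\sqrt{T_{\rm off}}$. We locate this transition for all spectra of growing effective rank. For pure exploration, we show that adaptive algorithms cannot improve on the Gaussian-width fixed design even by a constant factor.

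## 1 Introduction

In a stochastic linear bandit, a learner plays an action $A_t$ in each of $T$ rounds and sees a noisy version of $\langle A_t,\theta\rangle$, where $\theta\in\mathbb R^d$ is unknown. Its regret is the total mean reward lost relative to the best action. In the offline-to-online problem, it also holds $T_{\rm off}$ earlier observations of the same model.

Chandak et al. (2026a) analyze this problem with Gaussian-width confidence bounds. On the unit ball they obtain regret $\widetilde O(k\sqrt T)$ when all but $k$ directions are well covered, and $\widetilde O(dT/\sqrt{T+T_{\rm off}})$ when all directions are covered equally. Their lower bounds match up to logarithmic factors, and they leave general coverage open. We ask how far such bounds can be improved, and we answer down to the leading constant.

The constant changes the qualitative picture. The rate $dT/\sqrt{T+T_{\rm off}}$ suggests that online observations keep adding to the offline ones. We show that this is true for pure exploration and false for regret. Even with $T=1.6\,T_{\rm off}$ online rounds, no algorithm improves the leading term of the worst-case regret of playing the offline greedy action forever. With $T=1.7\,T_{\rm off}$, some algorithm does.

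The reason is that, in high dimension, exploitation reveals almost nothing. The posterior mean is a martingale, so its path stays near a subspace of bounded dimension. Information must therefore be bought by tilting actions away from that path, and every unit has a positive price. This gives a lower bound in terms of a deterministic control problem.

Attaining the bound at every $\theta$ raises a difficulty that comes from the offline data. Uneven coverage destroys rotational symmetry, so the best plan depends on how the energy of $\theta$ is spread over the offline spectrum. Our algorithm learns this spread at negligible cost.

Our contributions are as follows.

1. We find the exact minimax simple regret and show that the fixed-design algorithm GW-OOFD of Chandak et al. (2026a) attains it.
2. We give a formula for the minimax regret under any offline spectrum. One algorithm attains it for all values of $\|\theta\|$ simultaneously.
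3. We give a necessary and sufficient spectral condition for online feedback to have no leading-order minimax value.

Section 2 fixes the setting. Section 3 treats pure exploration as a warm-up, Section 4 treats regret, and Section 5 derives the threshold. Related work and all proofs appear in the appendix.

| Problem | Chandak et al. (2026a) | This paper, up to $1+o(1)$ |
|---|---|---|
| Simple regret, equal coverage | $\Theta(d/\sqrt{T+T_{\rm off}})$ | $\varphi^{-5/2}d/\sqrt{T+T_{\rm off}}$ |
| Regret, equal coverage | $\widetilde\Theta(dT/\sqrt{T+T_{\rm off}})$ | $\varphi^{-5/2}dT/\sqrt{T_{\rm off}}$ iff $T\le(\varphi+o(1)) T_{\rm off}$ |
| Regret, any coverage | left open | $\Psi^\star$ in (3) |

*Table 1: Minimax values on the unit ball. The limits are specified in Sections 3–5.*

## 2 Problem Setting: Linear Bandits with Offline Data

The action set is the unit Euclidean ball $B_2^d$. Playing $a$, offline or online, returns $\langle a,\theta\rangle$ plus independent standard Gaussian noise. The offline actions are deterministic, and their design matrix $V=\sum aa^\top$ is invertible. After a rotation,
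$$V=\operatorname{diag}(\nu_1,\dots,\nu_d),\qquad 0<\nu_1\le\dots\le\nu_d .$$
The offline least-squares estimate is $Y\sim\mathcal N(\theta,V^{-1})$. By *equal coverage* we mean $\nu_i=T_{\rm off}/d$ for all $i$.

Algorithms know $V$ and $T$ and may randomize. The regret and the minimax regret are
$$\operatorname{Reg}_T=\sum_{t=1}^T\bigl(\|\theta\|-\langle A_t,\theta\rangle\bigr),\qquad R_T^\star=\inf_{\rm alg}\ \sup_{\|\theta\|\le1}\mathbb E_\theta\operatorname{Reg}_T .$$
We write $R_T^{\rm off}$ for the same infimum over algorithms whose actions do not depend on online rewards.

Throughout, $\varphi=(1+\sqrt5)/2$ and $c_\star=\varphi^{-5/2}\approx0.3003$.

## 3 Pure Exploration with Offline Data

Here the learner outputs an action $\hat A$ after $T\ge0$ rounds, and its simple regret is $\|\theta\|-\langle\hat A,\theta\rangle$. Let $S_T^\star$ be the minimax expected simple regret over all adaptive algorithms and all $\theta\in\mathbb R^d$.

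GW-OOFD chooses a fixed design whose combined offline and online design matrix $M$ minimizes
$$\mathbb E\|M^{-1/2}g\|+\sqrt{2\log(2/\delta)}\,\|M^{-1}\|^{1/2},\qquad g\sim\mathcal N(0,I).$$
The first term is the Gaussian width. The algorithm then outputs the normalized least-squares estimate.

**Theorem 3.1 (Greedy upper bound).** *If $\hat\theta\sim\mathcal N(\theta,M^{-1})$, the expected simple regret of $\hat\theta/\|\hat\theta\|$ is at most $c_\star\sqrt{\operatorname{tr}M^{-1}}+2\|M^{-1}\|^{1/2}$.*

### 3.1 Lower Bounds

Define $\lambda_T\ge\nu_1$ by $\sum_i(\lambda_T-\nu_i)_+=T$, and put
$$\tau_T=\sum_i\frac1{\max\{\nu_i,\lambda_T\}},\qquad D_T=\lambda_T\tau_T\ge1 .$$
The number $D_T$ is an effective rank. It equals $d$ under equal coverage.

**Theorem 3.2 (Adaptive lower bound).** $S_T^\star\ge(c_\star-1/D_T)\sqrt{\tau_T}$.

**Corollary 3.3 (Exact simple regret).** *If $\lambda_T\to\infty$ and $D_T\to\infty$, then $S_T^\star=(c_\star+o(1))\sqrt{\tau_T}$. For any fixed $\delta\in(0,1)$, GW-OOFD attains this value, and its design has Gaussian width $(1+o(1))\sqrt{\tau_T}$.*

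## 4 Regret Minimization with Offline Data

A *profile* is a nonzero vector $s\in[0,\infty)^d$, which can be read as a list of prior variances. Define $r_s^2=\sum_is_i$ and
$$v_s(n)=\min_{n_i\ge0,\ \sum_i n_i\le n}\ \sum_i\frac{s_i}{1+s_i(\nu_i+n_i)},\qquad m_s(n)=\sqrt{r_s^2-v_s(n)},\qquad z_s(n)=\frac{v_s(n)}{r_s^2}.$$

Informally, $m_s(n)$ is the length of the posterior mean after $n$ well-spent units of online information. An action with squared length $1-u$ along that mean earns $\sqrt{1-u}\,m_s(n)$ and buys $u$ further units. This motivates the control problem
$$J(s)=\inf_{u:[0,T]\to[0,1]}\int_0^T\Bigl(r_s-\sqrt{1-u(t)}\;m_s(n_u(t))\Bigr)dt,\qquad n_u(t)=\int_0^tu . \tag{1}$$
Lemma D.1 shows that the infimum is attained and that $J(s)=\min_{N\ge0}G_s(N)$, where
$$G_s(N)=T\bigl(r_s-m_s(N)\bigr)+\frac12\int_0^N\Bigl(m_s(N)+\sqrt{v_s(n)-v_s(N)}\Bigr)dn . \tag{2}$$
Our formula for the minimax regret is
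$$\Psi^\star=\sup_{0<r\le1}\Psi(r),\qquad \Psi(r)=\sup_{s:\,r_s=r}\ \min_{N\ge0}G_s(N). \tag{3}$$

**Probes.** The algorithm buys information with a routine $\mathrm{Probe}(x,i,t,q)$, defined when $0<q\le t(1-\|x\|^2)$. The routine plays the two endpoints of the chord through $x$ parallel to $e_i$. Lemma D.4 shows that it:

- lasts at least $t$ rounds;
- returns a fresh $\mathcal N(\theta_i,1/q)$ variable;
- has regret at most $t(\|\theta\|-\langle x,\theta\rangle)+4\|\theta\|$.

Algorithm 1 first estimates the energy of $\theta$ on blocks of nearly equal eigenvalues, and then follows the optimal control for the estimated profile. It uses the function
$$\kappa(r)=\sum_i\min\Bigl\{1,\frac{\sqrt T}{r\nu_i}\Bigr\}.$$

**Algorithm 1.** Input: $V$, $Y$, $T$ and $\gamma\in(0,1/4]$. Set $\eta=\gamma^3$.

1. *Split.* Draw $\xi\sim\mathcal N(0,V^{-1})$. Set $Y'=Y+\sqrt{(1-\eta)/\eta}\,\xi$ and $Y''=Y-\sqrt{\eta/(1-\eta)}\,\xi$.
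2. *Estimate the profile.* For $\rho=1,\frac12,\frac14,\dots$:
   - (a) If $\kappa(\rho)>\rho\sqrt T/\gamma^2$, play $0$ for $T$ rounds and stop.
   - (b) Set $L=\eta\sqrt T/\rho$ and $\mu_i=\max\{\nu_i,L\}$. For $b\ge0$ let $I_b=\{i:(1+\eta)^b\le\mu_i/L<(1+\eta)^{b+1}\}$ and $\delta_b=\eta^2\rho^2(1+\eta)^{-b/3}$.
   - (c) Set $X_i'=Y_i'$ if $\nu_i\ge L$, and $X'_i=\mathrm{Probe}(0,i,\eta L,\eta L)$ otherwise.
   - (d) Set $Z_b=\sum_{i\in I_b}\bigl((X_i')^2-1/(\eta\mu_i)\bigr)$, and $\hat s_i=((Z_b)_++\delta_b)/|I_b|$ for $i\in I_b$. If $r_{\hat s}\ge\rho$, go to line 3.
3. *Initialize.* Set $q_i=(1-\eta)\mu_i$. Set $X_i=Y_i''$ if $\nu_i\ge L$, and $X_i=\mathrm{Probe}(0,i,q_i,q_i)$ otherwise.
4. *Plan.* Let $u$ attain $J(\hat s)$. Set $q=\eta L$ and $K=\lfloor n_u(T)/q\rfloor$. Cut $[0,T]$ where $n_u$ first reaches $q,2q,\dots,Kq$, and let $t_0,\dots,t_K$ be the lengths of the pieces. Put $u_j=q/t_j$ for $j<K$, $u_K=0$, and $z_j=z_{\hat s}((j+1)q)$.
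5. *Execute.* For $j=0,\dots,K$:
   - (a) Set $P_i=1/\hat s_i+q_i$ and $\hat\theta_i=q_iX_i/P_i$. Let $a_j=\hat\theta/\|\hat\theta\|$ if $z_j\le1-\gamma^2$, and $a_j=0$ otherwise.
   - (b) If $j<K$, take the first $i$ minimizing $P_i$ and draw $X=\mathrm{Probe}(\sqrt{1-u_j}\,a_j,i,t_j,q)$. Update $X_i\leftarrow(q_iX_i+qX)/(q_i+q)$ and then $q_i\leftarrow q_i+q$.
   - (c) If $j=K$, play $a_K$ for $\lceil t_K\rceil$ rounds.

A full run lasts at least $T$ rounds and is cut off at round $T$.

**Theorem 4.1 (Upper bound).** *For every $\varepsilon\in(0,1)$ there are $\gamma$ and $C_\varepsilon$, depending only on $\varepsilon$, such that Algorithm 1 satisfies*
$$\mathbb E_\theta\operatorname{Reg}_T\le(1+\varepsilon)\Psi(\|\theta\|)+C_\varepsilon\sqrt T$$
*for all $d$, $T$, $V$ and all $0<\|\theta\|\le1$.*

### 4.1 Regret Lower Bounds

**Theorem 4.2 (Lower bound).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $d$, $T$, $V$, all $r>0$ and every algorithm,*
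$$\sup_{\theta:\ |\|\theta\|-r|\le\varepsilon r}\mathbb E_\theta\operatorname{Reg}_T\ge(1-\varepsilon)\Psi(r)-C_\varepsilon\sqrt T .$$

**Corollary 4.3 (Exact minimax regret).** *For all $\varepsilon\in(0,1)$, $d$, $T$ and $V$,*
$$|R_T^\star-\Psi^\star|\le\varepsilon\Psi^\star+C_\varepsilon\sqrt T.$$
*In particular, $R_T^\star/\Psi^\star\to1$ whenever $\Psi^\star/\sqrt T\to\infty$.*

## 5 The Value of Online Feedback

Write $\tau=\tau_0=\operatorname{tr}V^{-1}$, so that $D_0=\nu_1\tau$. Define
$$\chi=\frac1\tau\sum_i\Bigl(\frac1{\nu_i}-\sqrt{\frac{\varphi\tau}{T}}\Bigr)_+\in[0,1).$$
This is the fraction of the offline estimation variance that lies above the level $\sqrt{\varphi\tau/T}$. It vanishes exactly when $T\le\varphi\,\nu_1^2\operatorname{tr}V^{-1}$.

**Theorem 5.1 (Golden-ratio threshold).** *There is a universal $c>0$ such that the following holds, uniformly in $T\ge1$, as $D_0\to\infty$ with $\tau\le1$. First, $R_T^{\rm off}=(c_\star+o(1))T\sqrt\tau$, and always playing $Y/\|Y\|$ attains this value. Second,*
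$$c\chi^3-o(1)\ \le\ 1-\frac{R_T^\star}{R_T^{\rm off}}\ \le\ \frac32\chi+o(1).$$
*Hence ignoring all online rewards is asymptotically minimax if and only if $\chi\to0$.*

Under equal coverage, $\chi=(1-\sqrt{\varphi T_{\rm off}/T})_+$, which gives the threshold in the abstract.

The next corollary treats two-level spectra. For $x>0$ and $\alpha\ge0$, let $J_1(x,\alpha)$ be the value of (1) when $d=T=1$, $s_1=x^2$ and $\nu_1=\alpha$. Let $F(\alpha)=\sup_xJ_1(x,\alpha)$.

**Corollary 5.2 (Regret for spectral coverage).** *Suppose that $k\to\infty$, $k^2/T\to0$, $\max_{i\le k}|k\nu_i/T-\alpha|\to0$ and $\sum_{i>k}1/\nu_i=o(k^2/T)$. Then*
$$R_T^\star=(F(\alpha)+o(1))\,k\sqrt T,\qquad 0<F(\alpha)\le2 .$$
*Moreover, $F(\alpha)=c_\star/\sqrt\alpha$ for $\alpha\ge1/\varphi$, and $F(\alpha)<c_\star/\sqrt\alpha$ for $0<\alpha<1/\varphi$.*

Equal coverage is the case $k=d$ and $\alpha=\lim T_{\rm off}/T$. The $k$-uncovered regime of Chandak et al. (2026a) requires $\nu_i\le1$ for $i\le k$ and $\nu_i\ge(d-k)T/k$ otherwise, so it falls under $\alpha=0$.

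The threshold is not monotone in the data. With equal coverage and $T_{\rm off}=T$, feedback has no leading-order value. Adding a very large amount of offline data in three quarters of the directions gives $\alpha=1/4$, and feedback becomes necessary for optimality.

## 6 Conclusion

On the ball, the Gaussian-width design cannot be improved for pure exploration, even in its constant. For regret, the limit of improvement is $\Psi^\star$, and up to an explicit horizon that limit is reached without learning online at all.

These are worst-case statements about expected regret under Gaussian noise. The constant $C_\varepsilon$ is a large polynomial in $1/\varepsilon$, so the results identify the leading constant only when the effective dimension grows. Sharp second-order terms and other action sets are not addressed here.

*AI use statement.* This paper, including its proofs, was written by an AI system.

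# Appendix

## A Notation

The letters $c$ and $C$ denote positive universal constants, and $C_\gamma$ depends only on $\gamma$. All three may change from line to line. Norms of matrices are operator norms. For a radius $r>0$ and for $u,z\in[0,1]$ we write
$$y=r\sqrt T,\qquad Q(r)=\sqrt T\min\{y,\kappa(r)\},\qquad \ell(u,z)=1-\sqrt{1-u}\sqrt{1-z}.$$
The integrand of (1) is $r_s\,\ell(u,z_s(n_u))$. We often use $rT/y=\sqrt T$. Facts (F1)–(F3) are stated in Appendix F.

## B Related Work

**Bandits with offline data.** The closest work is Chandak et al. (2026a), whose regret lower bounds have constant $1/(32\sqrt3)$. It improves on the guarantees of Vijayan et al. (2026) and Chandak et al. (2026b). Biased offline data are treated by Han et al. (2026) and in arXiv:2612.40103. The purely offline problem on the sphere is characterized up to universal constants in arXiv:2612.44285. Bu et al. (2020) found phase transitions in the *rate* of regret for pricing with offline data. The transition in Theorem 5.1 occurs within a single rate.

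**Online linear bandits.** Zhang et al. (2025) and Wang (2026) obtain minimax regret up to constants, and the former also begin by estimating $\|\theta\|$. Rusmevichientong and Tsitsiklis (2010) use a Gaussian prior to trade orthogonal exploration against estimation error. Deshpande and Montanari (2012) bound reward through the posterior trace and tilt the greedy action by a tunable amount. Singhvi et al. (2026) compute exact Bayes regret in a different, rotation-invariant bandit model.

**Borrowed tools.** The pairing of Gaussian priors with linear shrinkage is due to Pinsker (1980), and adaptation through block energies to Efromovich and Pinsker (1984). Maiti et al. (2026) use a prior proportional to the inverse design matrix for fixed designs. Line 1 of Algorithm 1 is a two-part version of the Gaussian splitting in Chandak et al. (2026a).

## C Missing Results and Details for Section 3

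Let $f(x)=\sqrt x-x/\sqrt{1+x}$. Then
$$2\sqrt x(1+x)^{3/2}f'(x)=(1+x)^{3/2}-\sqrt x(2+x).$$
The squares of the two terms on the right differ by $1-x-x^2$. So $f$ increases up to $x=1/\varphi$ and decreases afterwards. The maximum is nondegenerate and equals $\varphi^{-1/2}-\varphi^{-3/2}=c_\star$.

**Proof of Theorem 3.1.** Let $r=\|\theta\|>0$ and write $\hat\theta=\theta+a\theta/r+b$ with $b\perp\theta$. Since $\|\theta+b\|\ge r$, the normalizations of $\hat\theta$ and $\theta+b$ are at distance at most $2|a|/r$. The simple regret is therefore at most
$$r-\frac{r^2}{\sqrt{r^2+\|b\|^2}}+2|a| .$$
This is concave and increasing in $\|b\|^2$. Put $h=\operatorname{tr}M^{-1}$. We have $\mathbb E\|b\|^2\le h$ and $\mathbb E|a|\le\|M^{-1}\|^{1/2}$. Jensen's inequality gives the bound $\sqrt h\,f(r^2/h)+2\|M^{-1}\|^{1/2}$. ∎

**Proof of Theorem 3.2.** Let $\mu_i=\max\{\nu_i,\lambda_T\}$ and draw independent $\theta_i\sim\mathcal N(0,1/(\varphi\mu_i))$. By (F1),
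$$\mathbb E\|\theta\|\ge\sqrt{(\tau_T-1/\lambda_T)/\varphi}\ge(1-1/D_T)\sqrt{\tau_T/\varphi}.$$
By (F2) and (F3), the final posterior covariance has trace at least $\sum_i1/(\varphi\mu_i+\nu_i+n_i)$ for some $n_i\ge0$ with $\sum_in_i\le T$.

The allocation $n_i=\mu_i-\nu_i$ is water-filling to level $\varphi^2\lambda_T$, so this trace is at least $\tau_T/\varphi^2$. The posterior mean thus has expected squared norm at most $\tau_T(\varphi^{-1}-\varphi^{-2})=\varphi^{-3}\tau_T$. It follows that $\mathbb E\langle\hat A,\theta\rangle\le\varphi^{-3/2}\sqrt{\tau_T}$. Subtracting proves the claim. ∎

**Proof of Corollary 3.3.** Pull each $e_i$ exactly $\lfloor(\lambda_T-\nu_i)_+\rfloor$ times. This gives a diagonal matrix with entries at least $(1-1/\lambda_T)\max\{\nu_i,\lambda_T\}$. Its GW-OOFD objective is at most $(1+o(1))\sqrt{\tau_T}$.

Let $M$ be the matrix that GW-OOFD chooses. Let $w$ be its width, $\sigma=\|M^{-1}\|^{1/2}$, and $\beta=\sqrt{2\log(2/\delta)}>1$. By (F3) and (F1),
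$$\sqrt{\tau_T}\le\sqrt{\operatorname{tr}M^{-1}}\le w+\sigma\le(1+o(1))\sqrt{\tau_T}-(\beta-1)\sigma .$$
Hence $\sigma=o(\sqrt{\tau_T})$, and both $w$ and $\sqrt{\operatorname{tr}M^{-1}}$ equal $(1+o(1))\sqrt{\tau_T}$. Now apply Theorems 3.1 and 3.2. ∎

## D Missing Results and Details for Section 4

### D.1 The Control Problem

**Lemma D.1.** *The infimum in (1) is attained and equals $\min_{N\ge0}G_s(N)$.*

*Proof.* Drop the subscript $s$. The function $m$ is continuous and strictly increasing. For $N>0$ and $n\le N$ put
$$M=m(N),\qquad H(n)=\sqrt{M^2-m(n)^2},\qquad p_N(n)=\tfrac12(M+H(n)).$$
Then $G(N)=T(r-M)+\int_0^Np_N$ and $p_N+m^2/(4p_N)=M$. By the AM–GM inequality,
$$\sqrt{1-u}\;m(n)\le(1-u)p_N(n)+\frac{m(n)^2}{4p_N(n)}=M-u\,p_N(n),$$
with equality at $u=2H/(M+H)$. Integrating with $N=n_u(T)$ shows that every control costs at least $G(n_u(T))$. The case $n_u(T)=0$ is immediate.

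The function $G$ is continuous and $G(N)\ge Nm(N)/2\to\infty$, so it has a minimizer $N$. If $N=0$, take $u=0$.

Otherwise, the feedback rule $u=2H(n)/(M+H(n))$ reaches $n=N$ at time $\int_0^N\frac12(1+M/H)\,dn$. We claim that this time is at most $T$. For $0<N'<N$, concavity of $M\mapsto\sqrt{M^2-m(n)^2}$ gives
$$0\ge G(N)-G(N')\ge\bigl(M-m(N')\bigr)\Bigl(-T+\int_0^{N'}\tfrac12(1+M/H)\,dn\Bigr).$$
Letting $N'\uparrow N$ proves the claim. Following the rule and then taking $u=0$ costs exactly $G(N)$. ∎

**Lemma D.2.** *The function $\ell$ is nondecreasing in both arguments and convex in $u$, and $\ell(u,z)\ge\max\{u,z\}/2$. If $z,z'\in[0,1]$ satisfy $z'\le(1+a)z+\delta$ with $a,\delta\ge0$, then for every $\gamma\in(0,1/2]$,*
$$\ell(u,z')\le(1+2\gamma+2a/\gamma)\,\ell(u,z)+\delta/\gamma .$$

*Proof.* The first sentence is elementary. If $\sqrt{1-z}\le\gamma$, then $\ell(u,z)\ge1-\gamma$, so $\ell(u,z')\le1\le(1+2\gamma)\ell(u,z)$. Otherwise $\sqrt{1-z}-\sqrt{1-z'}\le(az+\delta)/\gamma$, and we use $z\le2\ell(u,z)$. ∎

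**Lemma D.3.** *The ratio $\Psi(r)/r$ is nonincreasing in $r$. Moreover,*
$$\Psi(r)\ge Q(r)/8\qquad\text{and}\qquad\Psi(r)\ge rT\Bigl(1-\sqrt{2y/\kappa(r)}\Bigr).$$

*Proof.* The first claim holds because $z_{as}\le z_s$ for $a\ge1$.

For the others, put $\kappa=\kappa(r)$, $\lambda=\sqrt T/r$, $\mu_i=\max\{\nu_i,\lambda\}$ and $\beta=y/(y+\kappa)$. Since $\sum_i1/\mu_i=\kappa/\lambda$, the profile $s_i=y/(\kappa\mu_i)$ has $r_s=r$. It satisfies $1/s_i+\nu_i\le\mu_i/\beta$, so
$$\frac1{1/s_i+\nu_i+n_i}\ge\frac\beta{\mu_i}-\frac{\beta^2n_i}{\lambda^2}.$$
Summing over $i$ gives $z_s(n)\ge1-\beta-\beta^2n/T$.

A control with $n_u(T)=N$ costs at least $\max\{rN,\,rTz_s(N)\}/2$. Averaging the two terms gives at least $rT(1-\beta)/4\ge Q(r)/8$. Finally, $1-z_s(T)\le2\beta\le2y/\kappa$, which gives the last bound. ∎

### D.2 Regret Upper Bound

**Lemma D.4.** *A routine $\mathrm{Probe}$ with the three properties listed in Section 4 exists.*

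*Proof.* Choose $a,b>0$ with $\|x+ae_i\|=\|x-be_i\|=1$. Then $ab=1-\|x\|^2$. Play $x+ae_i$ for $\lceil tb/(a+b)\rceil$ rounds and $x-be_i$ for $\lceil ta/(a+b)\rceil$ rounds.

Divide the difference of the two sample means by $a+b$. Given the past, the result is Gaussian with mean $\theta_i$ and variance at most $1/(tab)\le1/q$. Add independent Gaussian noise to make the variance exactly $1/q$.

Without rounding, the actions would average to $x$ over $t$ rounds. Each of the two roundings adds at most $2\|\theta\|$ to the regret. ∎

**Proof of Theorem 4.1.** Let $r=\|\theta\|$. The regret of each round lies in $[0,2r]$. Hence $\operatorname{Reg}_T$ is bounded both by $2rT$ and by the regret of the uncut run, which we analyze. The vectors $Y'$ and $Y''$ are independent and Gaussian, with mean $\theta$ and precisions $\eta V$ and $(1-\eta)V$.

**Step 1 (The profile estimate).** Consider a scale $\rho>r/2$ that passes the test in line 2(a). The $X_i'$ are independent $\mathcal N(\theta_i,1/(\eta\mu_i))$ variables, and $\sum_i1/\mu_i\le\kappa(\rho)/L\le\rho^2/(\eta\gamma^2)$. So $Z_b$ has mean $S_b=\sum_{i\in I_b}\theta_i^2$ and
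$$\operatorname{Var}Z_b=\sum_{i\in I_b}\Bigl(\frac2{\eta^2\mu_i^2}+\frac{4\theta_i^2}{\eta\mu_i}\Bigr)\le C_\gamma(1+\eta)^{-b}\frac{\rho^3}{\sqrt T}.$$

Let $\mathcal E$ be the event that $|Z_b-S_b|\le\delta_b$ for all $b$, at all such scales that are visited. We may regard the probe outputs for all scales as drawn in advance. Chebyshev's inequality and geometric summation over $b$ and $\rho$ then give $\mathbb P(\mathcal E^c)\le C_\gamma/y$. So $\mathcal E^c$ contributes at most $C_\gamma\sqrt T$ to the expected regret.

From now on we work on $\mathcal E$. Since $\sum_b\delta_b\le4\eta\rho^2$, we have $r^2\le r_{\hat s}^2\le r^2+8\eta\rho^2$. The loop therefore ends no later than the first scale $\rho\le r$, so it ends at a scale $\rho>r/2$. If it proceeds to line 3, then $\rho\le r_{\hat s}$, and hence
$$\rho^2\le2r^2,\qquad r^2\le r_{\hat s}^2\le(1+16\eta)r^2,\qquad \sum_{i\in I_b}\theta_i^2\le\sum_{i\in I_b}\hat s_i\ \text{ for all }b. \tag{4}$$

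**Step 2 (Cost of lines 2 and 3).** At scale $\rho$, at most $\kappa(\rho)$ coordinates have $\nu_i<L$. Their probes, including any in line 3, cost at most $\kappa(\rho)(\eta r\sqrt T/\rho+8r)$.

Every scale at which we probe has $\kappa(\rho)\le\rho\sqrt T/\gamma^2$, so the terms $8r\kappa(\rho)$ sum to at most $C_\gamma\sqrt T$. Let $\rho_*>r/2$ be the smallest such scale. Since $\kappa$ is nonincreasing, the other terms sum to at most
$$2\eta\sqrt T\,\frac r{\rho_*}\kappa(\rho_*)\le2\eta\sqrt T\min\{4\kappa(r),\,y/\gamma^2\}\le2\gamma Q(r)\le16\gamma\Psi(r).$$

If the loop stops in line 2(a), then $\kappa(r)\ge\kappa(\rho)/2>y/(4\gamma^2)$. By Lemma D.3, playing $0$ costs $rT\le\Psi(r)/(1-3\gamma)$, which finishes this case.

**Step 3 (Estimation error in line 5).** Condition on the outcome of line 2. The sequence of probed coordinates is now deterministic. So at the start of epoch $j$ the $X_i$ are independent $\mathcal N(\theta_i,1/q_i)$ variables.

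Let $P_i^0=1/\hat s_i+(1-\eta)\mu_i$ and $\Lambda=\min_iP_i\ge(1-\eta)L$. A coordinate is probed only when its $P_i$ is minimal, so
$$\max\{P_i^0,\Lambda\}\le P_i\le\max\{P_i^0,\Lambda+q\},\qquad \Lambda+q\le(1+2\eta)\Lambda . \tag{5}$$
Within a block, $\hat s_i$ is constant and, by (5), $P_i$ varies by a factor of at most $1+C\eta$. With (4), this gives
$$\mathbb E\|\hat\theta-\theta\|^2=\sum_i\frac{\theta_i^2/\hat s_i^2+q_i}{P_i^2}\le(1+C\eta)\sum_i\frac1{P_i}.$$

Water-filling from $P^0$ to level $\Lambda+q$ uses a budget of at least $(j+1)q$. Indeed, by (5) it covers the $j$ probes made so far, and a further $q$ at the minimal coordinate. By (F3) and $P_i^0\ge(1-\eta)(1/\hat s_i+\nu_i)$,
$$\sum_i\frac1{P_i}\le(1+2\eta)\sum_i\frac1{\max\{P_i^0,\Lambda+q\}}\le(1+C\eta)\,v_{\hat s}((j+1)q).$$

Thus $Z=\|\hat\theta-\theta\|^2/r^2$ has $\mathbb EZ\le(1+C\eta)z_j$. By (F1), $\operatorname{Var}\sqrt Z\le1/(\Lambda r^2)\le2/(\eta y)$. Since $Z\le(1+\eta)\mathbb EZ+(1+1/\eta)(\sqrt Z-\mathbb E\sqrt Z)^2$, we obtain
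$$\mathbb E(Z-z_j)_+\le C\eta z_j+C_\gamma/y . \tag{6}$$

**Step 4 (From error to regret).** Suppose $z_j\le1-\gamma^2$. If $Z<1$, the angle between $\hat\theta$ and $\theta$ has cosine at least $\sqrt{1-Z}$. If $Z\ge1$, then $Z-z_j\ge\gamma^2$. In both cases,
$$\langle a_j,\theta\rangle/r\ge\sqrt{1-z_j}-2(Z-z_j)_+/\gamma^2 .$$
Using (6), $\eta=\gamma^3$ and $z_j\le2\ell(u_j,z_j)$, we get
$$\mathbb E\bigl[r-\sqrt{1-u_j}\,\langle a_j,\theta\rangle\bigr]\le(1+C\gamma)\,r\,\ell(u_j,z_j)+C_\gamma/\sqrt T .$$
This also holds if $z_j>1-\gamma^2$, because then $a_j=0$ and $\ell(u_j,z_j)\ge1-\gamma$.

On the $j$-th piece of $[0,T]$, we have $z_{\hat s}(n_u(t))\ge z_j$ and the average of $u$ is at least $u_j$. Jensen's inequality, Lemma D.3 and $r_{\hat s}\ge r$ give
$$\sum_jt_j\,\ell(u_j,z_j)\le J(\hat s)/r_{\hat s}\le\Psi(r)/r .$$
Rounding in line 5 costs at most $4rK+2r\le4rT/q+2\le C_\gamma\sqrt T$.

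Adding all contributions gives $\mathbb E_\theta\operatorname{Reg}_T\le(1+C\gamma)\Psi(r)+C_\gamma\sqrt T$. Take $\gamma$ to be a small multiple of $\varepsilon$. ∎

### D.3 Regret Lower Bound

**Proof of Theorem 4.2.** By (1), $J$ is continuous, so it suffices to consider profiles $s$ with positive entries and $r_s=r$. Fix $\gamma\in(0,1/4]$. In this proof, set
$$\eta=\gamma^2,\qquad\lambda=\sqrt T/r,\qquad L=\eta\lambda,\qquad K=\lceil\gamma^{-7}\rceil,\qquad Q=Q(r).$$

**Step 1 (The prior).** Let $s_i'=\min\{s_i,1/L\}$ and draw independent $\theta_i\sim\mathcal N(\sqrt{s_i-s_i'},\,s_i')$. Then $\mathbb E\|\theta\|^2=r^2$, and (F1) gives
$$\mathbb E(\|\theta\|-r)^2=2r(r-\mathbb E\|\theta\|)\le2\operatorname{Var}\|\theta\|\le\frac2L=\frac{2r^2}{\eta y}. \tag{7}$$

Let $\mathcal F_t$ contain the offline data, the learner's randomness and rounds $1,\dots,t-1$. By (F2), the posterior given $\mathcal F_t$ is $\mathcal N(\bar\theta_t,\Sigma_t)$, where
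$$\Sigma_t=(P+H_t)^{-1},\qquad H_t=\sum_{j<t}A_jA_j^\top,\qquad P=\operatorname{diag}(1/s_i'+\nu_i)\succeq LI .$$
We also have
$$\operatorname{tr}P^{-1}\le\min\{r^2,\kappa(r)/L\}\le rQ/(\eta T). \tag{8}$$

**Step 2 (Extracting a control).** If $\|\bar\theta_t\|\ge\gamma r$, let $x_t$ be the projection of $A_t$ on the line spanned by $\bar\theta_t$. Otherwise let $x_t=0$. Define
$$u_t=1-\|x_t\|^2\ge\|A_t-x_t\|^2,\qquad \zeta_t=\frac{(\operatorname{tr}\Sigma_t-1/L)_+}{(1+\eta)^2r^2}\in[0,1].$$
Let $r_t=\mathbb E[\|\theta\|\mid\mathcal F_t]$. By (F1) and Jensen's inequality, $\|\bar\theta_t\|^2\le r_t^2-(\operatorname{tr}\Sigma_t-1/L)_+$.

Suppose $|r_t-r|\le\eta r$. We bound the conditional regret $r_t-\langle A_t,\bar\theta_t\rangle$ in two cases.

- If $\|\bar\theta_t\|\ge\gamma r$, it is at least $r_t-\sqrt{1-u_t}\,\|\bar\theta_t\|\ge r_t\,\ell(u_t,\zeta_t)$.
- If $\|\bar\theta_t\|<\gamma r$, it is at least $(1-\eta-\gamma)r$.

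In both cases it is at least $(1-2\gamma)r\,\ell(u_t,\zeta_t)$. By (7), the supposition fails with probability at most $2/(\eta^3y)$. Regret is nonnegative, so
$$\mathbb E\operatorname{Reg}_T\ge(1-2\gamma)\,r\,\mathbb E\sum_t\ell(u_t,\zeta_t)-C_\gamma\sqrt T . \tag{9}$$

**Step 3 (Exploitation is nearly low-dimensional).** The sequence $\bar\theta_t$ is a martingale. So $\mathbb E\|\bar\theta_t-\bar\theta_1\|^2$ is nondecreasing in $t$ and at most $\operatorname{tr}P^{-1}$. Split $\{1,\dots,T\}$ into at most $K$ deterministic intervals, on each of which this quantity varies by at most $\operatorname{tr}P^{-1}/K$. Let $a(t)$ be the first index of the interval containing $t$. Orthogonality of increments gives $\mathbb E\|\bar\theta_t-\bar\theta_{a(t)}\|^2\le\operatorname{tr}P^{-1}/K$.

Let $\Pi$ project onto the orthogonal complement of the at most $K$ vectors $\bar\theta_{a(t)}$. This projector depends on the whole trajectory, but we use it only in pathwise inequalities. We have $\|\Pi x_t\|\le\|\bar\theta_t-\bar\theta_{a(t)}\|/(\gamma r)$. With $n_t=\sum_{j<t}u_j$, it follows that
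$$\operatorname{tr}(\Pi H_t\Pi)\le(1+\eta)n_t+W,\qquad W=\frac2{\eta\gamma^2r^2}\sum_{j=1}^T\|\bar\theta_j-\bar\theta_{a(j)}\|^2 .$$
By (8) and the choice of $K$, $r\,\mathbb EW\le2\gamma Q$.

**Step 4 (The posterior variance).** The matrix $H_t-\Pi H_t\Pi$ has rank at most $2K$. Hence so does $\Sigma_t-(P+\Pi H_t\Pi)^{-1}$. Both terms of this difference lie between $0$ and $I/L$, so their traces differ by at most $2K/L$.

Next we compare $P_{ii}$ with $p_i=1/s_i+\nu_i$. They are equal unless $s_i>1/L$, in which case $P_{ii}=L+\nu_i$. If also $\nu_i\ge\lambda$, then $P_{ii}\le(1+\eta)p_i$. At most $\min\{r^2L,\kappa(r)\}\le Q/\sqrt T$ indices remain. Each has $P_{ii}\le p_i+L$, so their total excess is at most $\eta Q/r$.

Put $W'=W+\eta Q/r$. By (F3) and the definition of $v_s$,
$$\operatorname{tr}\Sigma_t\ge\sum_i\frac1{P_{ii}+(\Pi H_t\Pi)_{ii}}-\frac{2K}L\ge\frac{v_s(n_t+W')}{1+\eta}-\frac{2K}L .$$
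Therefore $z_s(n_t+W')\le(1+\eta)^3\zeta_t+C_\gamma/y$, and Lemma D.2 gives
$$\ell\bigl(u_t,z_s(n_t+W')\bigr)\le(1+C\gamma)\,\ell(u_t,\zeta_t)+C_\gamma/y . \tag{10}$$

**Step 5 (Comparison with the control problem).** For each trajectory, consider the control that equals $1$ for time $W'$ and then equals $u_1,u_2,\dots$ for one time unit each. Truncate it at time $T$. It is admissible in (1), so
$$J(s)\le rW'+r\sum_t\ell\bigl(u_t,z_s(n_t+W')\bigr).$$
Take expectations and use $r\,\mathbb EW'\le3\gamma Q$, (9) and (10). This gives
$$\mathbb E\operatorname{Reg}_T\ge(1-C\gamma)J(s)-C\gamma Q-C_\gamma\sqrt T .$$

**Step 6 (Restricting the norm).** On the event $|\|\theta\|-r|>\gamma r$,
$$\operatorname{Reg}_T\le2T\|\theta\|\le\frac{4T(\|\theta\|-r)^2}{\gamma^2r}.$$
By (7), this event contributes at most $C_\gamma\sqrt T$. So the bound of Step 5 holds for the supremum over $|\|\theta\|-r|\le\gamma r$. Take the supremum over $s$, use $Q\le8\Psi(r)$, and let $\gamma$ be a small multiple of $\varepsilon$. ∎

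**Proof of Corollary 4.3.** The upper bound is Theorem 4.1. For the lower bound, fix $r\le1$ and apply Theorem 4.2 at radius $r/(1+\varepsilon)$, so that all parameters involved lie in the unit ball. Lemma D.3 gives $\Psi(r/(1+\varepsilon))\ge\Psi(r)/(1+\varepsilon)$. Rescale $\varepsilon$. ∎

## E Missing Results and Details for Section 5

### E.1 The Gain from Exploration

For a profile $s$, write
$$\sigma_i=\frac{s_i}{1+s_i\nu_i},\qquad m_0=m_s(0),\qquad h=\frac{m_0}{\sqrt T},\qquad e(s)=\frac1{m_0^2}\sum_i(\sigma_i-h)_+ .$$
The control that never explores costs $G_s(0)=T(r_s-m_0)$. We will use the inequality
$$(\sigma-(1+a)h)_+\ge(\sigma-h)_+-a\sigma\qquad(a,\sigma\ge0). \tag{11}$$

**Lemma E.1.** *Every profile satisfies $G_s(0)-J(s)\le Tm_0\,e(s)/2$. If $v_s(0)\le2m_0^2$, then also $G_s(0)-J(s)\ge Tm_0\,e(s)^3/2048$.*

*Proof.* Write $e=e(s)$. For all $n\ge0$,
$$\sigma_i-\frac{\sigma_i}{1+\sigma_in}\le(\sigma_i-h)_++h^2n .$$
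Summing gives $m_s(N)^2\le m_0^2(1+e+N/T)$. Consider a control with $n_u(T)=N$. Since $\sqrt{1-u}\le1-u/2$, its total reward is at most
$$\Bigl(T-\frac N2\Bigr)m_s(N)\le Tm_0\Bigl(1-\frac N{2T}\Bigr)\Bigl(1+\frac e2+\frac N{2T}\Bigr)\le Tm_0\Bigl(1+\frac e2\Bigr).$$
This proves the first claim.

For the second, note that $e\le2$. Put $a=e/4$ and $g=a^2/4$. By (11),
$$\sum_i(\sigma_i-(1+a)h)_+\ge(e-2a)m_0^2\ge gm_0^2 .$$
Lowering a variance from $\sigma_i$ to $\sigma_i'\ge(1+a)h$ uses budget $1/\sigma_i'-1/\sigma_i\le(\sigma_i-\sigma_i')/((1+a)h)^2$. Hence $m_s(N)^2=(1+g)m_0^2$ for some $N\le gT/(1+2a)$.

For this $N$, the integrand in (2) is at most $m_0(\sqrt{1+g}+\sqrt g)\le m_0(1+a)$. Since $\sqrt{1+g}\ge1+g/2-g^2/8$,
$$G_s(0)-G_s(N)\ge\frac{Tm_0g}2\Bigl(1-\frac g4-\frac{1+a}{1+2a}\Bigr)\ge\frac{Tm_0ga}8=\frac{Tm_0e^3}{2048}. \qquad∎$$

**Lemma E.2.** *If $\tau\le1$, then*
$$c\chi^3\le1-\frac{\Psi^\star}{c_\star T\sqrt\tau}\le\frac32\chi .$$

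*Proof.* **Step 1 (The golden profile).** Let $s_i^\circ=1/(\varphi\nu_i)$. Then
$$r_{s^\circ}^2=\tau/\varphi\le1,\quad\sigma_i^\circ=\frac1{\varphi^2\nu_i},\quad(m_0^\circ)^2=\frac\tau{\varphi^3},\quad G_{s^\circ}(0)=c_\star T\sqrt\tau,\quad e(s^\circ)=\varphi\chi .$$
Lemma E.1 gives $J(s^\circ)\ge c_\star T\sqrt\tau\,(1-\varphi^2\chi/2)$. Since $\varphi^2<3$, this proves the right inequality.

**Step 2 (Stability).** Let $s$ be any profile. Put
$$\omega_i=\frac1{\tau\nu_i},\qquad x_i=s_i\nu_i,\qquad b_i=\frac{x_i}{1+x_i},\qquad\bar x=\sum_i\omega_ix_i=\frac{r_s^2}\tau,\qquad\bar b=\frac{\bar x}{1+\bar x}.$$
The weights $\omega_i$ sum to one, and $\sigma_i=\tau\omega_ib_i$. Average the identity
$$b_i=\bar b+\frac{x_i-\bar x}{(1+\bar x)^2}-(1+x_i)(b_i-\bar b)^2$$
with these weights. This shows that $\Gamma:=\bar b-\sum_i\omega_ib_i\ge\sum_i\omega_i(b_i-\bar b)^2$.

Since $m_0^2/\tau=\bar x-\bar b+\Gamma\le\bar x$, the deficit $\Delta:=c_\star-G_s(0)/(T\sqrt\tau)$ satisfies
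$$\Delta=\bigl(c_\star-f(\bar x)\bigr)+\Bigl(\sqrt{\bar x-\bar b+\Gamma}-\sqrt{\bar x-\bar b}\Bigr)\ge\bigl(c_\star-f(\bar x)\bigr)+\frac\Gamma{2\sqrt{\bar x}}\ge0,$$
where $f$ is the function of Appendix C.

Suppose $\Delta$ is below a small universal constant. Since $f$ is unimodal with a nondegenerate maximum, $|\bar x-1/\varphi|\le C\sqrt\Delta$ and $\Gamma\le C\Delta$. By the Cauchy–Schwarz inequality and the formula for $m_0^2$,
$$\sum_i|\sigma_i-\sigma_i^\circ|\le C\tau\sqrt\Delta,\qquad|m_0/m_0^\circ-1|\le C\sqrt\Delta .$$
With (11), these give $e(s)\ge\varphi\chi-C\sqrt\Delta$. They also give $v_s(0)\le2m_0^2$, because the ratio $v_s(0)/m_0^2$ equals $\varphi<2$ at $s^\circ$.

**Step 3 (Conclusion).** Fix a small universal $c_1>0$. If $\Delta\ge c_1\chi^2$, then $J(s)\le G_s(0)\le(c_\star-c_1\chi^3)T\sqrt\tau$. Otherwise Step 2 gives $e(s)\ge\chi$, and Lemma E.1 gives $J(s)\le(c_\star-c\chi^3)T\sqrt\tau$. Taking the supremum over $s$ proves the left inequality. ∎

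### E.2 The Threshold

**Proof of Theorem 5.1.** An algorithm for horizon $T$ extends to any longer horizon by repeating its average action $\frac1T\sum_{t\le T}A_t$. This preserves the average regret, so $R_T^\star/T$ is nonincreasing in $T$. If the algorithm ignores online rewards, its average action is available from the start. So $R_T^{\rm off}/T$ does not depend on $T$.

Let $T_0=\lfloor\varphi\nu_1^2\tau\rfloor$. Then $\chi=0$ for $T\le T_0$, and $T_0\tau\ge\varphi D_0^2-1\to\infty$. For $T\ge T_0$ we thus have $\sqrt T=o(T\sqrt\tau)$. Corollary 4.3 and Lemma E.2 then give
$$R_T^\star=\Psi^\star+o(T\sqrt\tau)\qquad\text{uniformly in }T\ge T_0 . \tag{12}$$

For $T\le T_0$, use (12) and Lemma E.2 at horizon $T_0$, together with Theorem 3.1:
$$(c_\star-o(1))\sqrt\tau\le\frac{R_{T_0}^\star}{T_0}\le\frac{R_T^\star}T\le\frac{R_T^{\rm off}}T\le\Bigl(c_\star+\frac2{\sqrt{D_0}}\Bigr)\sqrt\tau .$$
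The last inequality is witnessed by always playing $Y/\|Y\|$. This proves the first claim for all $T$, and the second for $T\le T_0$. For $T\ge T_0$, the second claim follows from (12) and Lemma E.2. ∎

**Proof of Corollary 5.2.** In the one-dimensional problem, $z(n)=1/(1+x^2(\alpha+n))$. So $J_1(x,\alpha)\ge xz(1)/2>0$. Taking $u=1$ until time $\min\{1,1/x\}$ and $u=0$ afterwards shows that $J_1\le2$. By Corollary 4.3, it suffices to prove $\Psi^\star/(k\sqrt T)\to F(\alpha)$.

*Lower bound.* Fix $x$. Take $s_i=x^2k/T$ for $i\le k$ and $s_i=0$ otherwise. Then $r_s=xk/\sqrt T\le1$ eventually, and $z_s(n)\ge1/(1+x^2(k\nu_k+n)/T)$. Rescaling time gives $J(s)\ge k\sqrt T\,J_1(x,k\nu_k/T)$. Now use continuity of $J_1$ and take the supremum over $x$.

*Upper bound.* Let $s$ be any profile and write $r_s=xk/\sqrt T$. If $x\le F(\alpha)$, then $J(s)\le r_sT\le F(\alpha)k\sqrt T$. Otherwise, spread the budget $n$ evenly over the first $k$ coordinates. Concavity in $s_i$ gives
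$$z_s(n)\le\frac1{1+x^2(k\nu_1+n)/T}+\frac1{r_s^2}\sum_{i>k}\frac1{\nu_i}\le\frac{1+o(1)}{1+x^2(\alpha+n/T)}+\frac{o(1)}{x^2},$$
uniformly in $s$. For each fixed $\gamma$, Lemma D.2 yields $J(s)/(k\sqrt T)\le(1+2\gamma)F(\alpha)+o(1)$. Let $\gamma\downarrow0$.

Finally, for $\alpha>0$, take $k=d$ and $\nu_i=\alpha T/d$. Then $\tau=d^2/(\alpha T)$, $D_0=d$ and $\chi=(1-\sqrt{\varphi\alpha})_+$. Theorem 5.1 gives the last assertion. ∎

## F Technical Results

We use three standard facts.

**(F1) Gaussian Poincaré inequality** (Boucheron et al., 2013, Theorem 3.20). If $X\sim\mathcal N(\mu,\Sigma)$, then $\operatorname{Var}\|X\|\le\|\Sigma\|$.

**(F2) Gaussian posteriors.** Under a prior $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, the posterior after adaptively chosen actions $a_j$ is Gaussian with precision $\Sigma^{-1}+\sum_ja_ja_j^\top$. The action-selection probabilities do not depend on $\theta$, so they cancel in Bayes' rule.

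**(F3) Water-filling.** Every $M\succ0$ satisfies $\operatorname{tr}M^{-1}\ge\sum_i1/M_{ii}$. For $p_i>0$ and $\Lambda>0$, the allocation $n_i=(\Lambda-p_i)_+$ minimizes $\sum_i1/(p_i+n_i)$ among nonnegative allocations of no larger total. This is because $n_i$ minimizes $1/(p_i+n)+n/\Lambda^2$ over $n\ge0$.
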